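# A SHARP CONDITIONING THRESHOLD FOR PROXIMAL THRESHOLDING OVER RIESZ BASES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combettes and Pesquet proved that proximal thresholding in an orthonormal basis converges strongly. We determine how far orthogonality can be relaxed when the coefficients in a Riesz basis are thresholded and the inverse transform is then applied. Let $c$ be the supremum of the cosines between vectors with disjoint supports in the basis, and let $\kappa^2$ be the condition number of the data term. If $c(\kappa+1/\kappa)\le 2$, strong convergence persists for an explicit and optimal range of step sizes, provided, in the case of equality, that a fixed point exists. For every basis, this condition is best possible within the class of proximal thresholders. For shift-invariant bases, which include biorthogonal wavelet bases, we prove more. As soon as the condition fails, plain soft thresholding on suitable least-squares problems emulates, to any accuracy, every continuous inward-pointing vector field on a cube of any dimension. In particular, on some such problems it fails to converge for every admissible choice of step sizes and relaxations. In an arbitrary basis this failure occurs once $c\kappa$ exceeds an absolute constant.

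## 1 Problem formulation

We work in a real Hilbert space $\mathcal H$ with scalar product $\langle\cdot\mid\cdot\rangle$, equipped with a Riesz basis $(e_k)_{k\in\mathbb N}$ of unit vectors. The expansion of $x\in\mathcal H$ is written $x=\sum_k[x]_ke_k$, and $\operatorname{supp}x=\{k\mid[x]_k\neq0\}$. The symbol $\Gamma_0(\mathbb R)$ stands for the proper lower semicontinuous convex functions on $\mathbb R$, and $\operatorname{soft}_\omega\colon\xi\mapsto\operatorname{sign}(\xi)(|\xi|-\omega)_+$. We fix once and for all arbitrary thresholds $(\omega_k)_{k\in\mathbb N}$ with $\inf_k\omega_k>0$.

Given a nonzero bounded linear operator $T$ on $\mathcal H$ and data $z\in\mathcal H$, iterative soft thresholding is the recursion

$$x_{n+1}=x_n+\lambda_n\Big(\sum_{k\in\mathbb N}\operatorname{soft}_{\gamma_n\omega_k}\big([x_n+\gamma_nT^*(z-Tx_n)]_k\big)e_k-x_n\Big).\tag{1.1}$$

For orthonormal bases, its strong convergence was proved in [7] with unit parameters and in [6] in the following form.

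**Proposition 1.1** [6, Corollary 5.19] *Suppose that $(e_k)_{k\in\mathbb N}$ is orthonormal, that $0<\inf\gamma_n\le\sup\gamma_n<2/\|T\|^2$, and that $0<\inf\lambda_n\le\sup\lambda_n\le1$. Then (1.1) converges strongly to a minimizer of $x\mapsto\|Tx-z\|^2/2+\sum_k\omega_k|[x]_k|$.*

Combettes and Pesquet [5, Theorem 4.5] extended this result to smooth convex data terms and to general proximal thresholders. Support identification and rates were later obtained in [10]. These results all assume an orthonormal basis. Yet (1.1) can be run in any Riesz basis, at the cost of one transform and one inverse transform per step. For biorthogonal wavelets this amounts to using the inverse of the synthesis operator in place of its adjoint, a common shortcut which is examined numerically in [8]. (With the true adjoint one obtains a different iteration, which is covered by Proposition 1.1 in coefficient space; see also [2].)

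The available theory for this shortcut gives sufficient conditions. The thresholding step is a proximity operator for a modified scalar product [11], but the gradient step is taken in the original one. The method is thus an instance of adjoint mismatch [3], or of unmatched preconditioning [15]. It is also a plug-and-play method, to which one can apply the contraction argument of [14, Theorem 1]: multiply the Lipschitz constants of the two steps. That argument says nothing about small step sizes, and it leaves open whether short or strongly damped steps restore convergence in general. We show that they do not, and we locate the point at which convergence is lost. Our setting is the following.

**Problem 1.2** Let $\Phi\colon\mathcal H\to\mathbb R$, let $(\phi_k)_{k\in\mathbb N}$ be in $\Gamma_0(\mathbb R)$, and let $\mathbb N$ be the disjoint union of $\mathbb K$ and $\mathbb L$. Find $x\in\mathcal H$ such that

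$$(\forall k\in\mathbb N)\quad-[\nabla\Phi(x)]_k\in\partial\phi_k([x]_k),\tag{1.2}$$

given that:

(i) $\Phi$ has an $L$-Lipschitz gradient and $\Phi-\mu\|\cdot\|^2/2$ is convex, where $0\le\mu\le L$ and $L>0$;

(ii) $\phi_k\ge\phi_k(0)=0$ for every $k$;

(iii) there exists $\omega>0$ such that $[-\omega,\omega]\subset\partial\phi_k(0)$ for every $k\in\mathbb K$;

(iv) for every $\rho>0$ there exists $\theta>0$ such that $\phi_k-\theta|\cdot|^2/2$ is convex on $[-\rho,\rho]$ for every $k\in\mathbb L$.

In an orthonormal basis, (1.2) characterizes the minimizers of $\Phi+\sum_k\phi_k([\cdot]_k)$, and Problem 1.2 covers [5, Problem 1.3]. Iteration (1.1) corresponds to $\Phi=\|T\cdot-z\|^2/2$ and $\phi_k=\omega_k|\cdot|$. We call $(T,z)$ *solvable* if (1.2) has a solution for this choice. We call the parameters of (1.1) *admissible* if

$$\gamma_n\in\,]0,2/\|T\|^2],\qquad\lambda_n\in\,]0,1],\qquad\sum_{n\in\mathbb N}\gamma_n\lambda_n=+\infty.\tag{1.3}$$

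The departure of the basis from orthogonality is measured by

$$c=\sup\big\{\langle v\mid w\rangle\ \big|\ \|v\|=\|w\|=1,\ \operatorname{supp}v\cap\operatorname{supp}w=\varnothing\big\}.\tag{1.4}$$

We have $c\in[0,1[$, with $c=0$ exactly for orthonormal bases. Set

$$K=\frac1{\sqrt{1-c^2}},\qquad m=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad\mu_K=m-Kr,\qquad L_K=m+Kr.\tag{1.5}$$

Thus $[\mu_K,L_K]$ is the interval $[\mu,L]$ dilated by the factor $K$ about its midpoint. If $\mu>0$ and $\kappa=\sqrt{L/\mu}$, then

$$\mu_K\ge0\quad\Leftrightarrow\quad c\,(\kappa+1/\kappa)\le2.\tag{1.6}$$

For least squares with $T$ invertible, we may take $\kappa=\operatorname{cond}T=\|T\|\,\|T^{-1}\|$. Our results are as follows.

- If $\mu_K\ge0$ and a solution exists, the convergence theorem of [5] holds in every Riesz basis, with $2/L_K$ in place of $2/L$ (Theorem 3.2). Within Problem 1.2, neither the condition $\mu_K\ge0$ nor the constant $2/L_K$ can be improved, for any basis (Proposition 3.4).
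- If the basis is shift-invariant and $c(\kappa+1/\kappa)>2$, then (1.1) with $\operatorname{cond}T<\kappa$ emulates every continuous inward-pointing vector field on a cube, in every dimension (Theorem 4.3). The pair $(T,z)$ depends on the field and on the accuracy, but not on the parameters.
- In the same regime, there is a solvable pair $(T,z)$ for which no admissible parameters make (1.1) converge, even weakly. This holds from $x_0=0$ and from an open set of initial points. In an arbitrary basis it holds when $c\kappa$ exceeds an absolute constant (Theorem 5.2). Hence convergence for all operators characterizes orthonormal bases (Corollary 5.4).

Section 2 collects facts on multipliers. Convergence is treated in Section 3 and emulation in Section 4. Section 5 draws the consequences for soft thresholding.

## 2 Multipliers and thresholders

For $\mathbb S\subset\mathbb N$, let $P_{\mathbb S}\colon x\mapsto\sum_{k\in\mathbb S}[x]_ke_k$ and let $\mathcal H_{\mathbb S}$ be the range of $P_{\mathbb S}$. The orthogonal projector onto a closed subspace $E$ is denoted by $\operatorname{proj}_E$. The norm $\|x\|_2=(\sum_k[x]_k^2)^{1/2}$ is equivalent to that of $\mathcal H$, and $e_k\rightharpoonup0$. Let $\mathcal M$ be the set of multipliers $x\mapsto\sum_kt_k[x]_ke_k$ with all $t_k$ in $[0,1]$. It is a commutative semigroup.

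The first lemma identifies $K$ as the suppression unconditional constant of the basis. The renorming in it is a standard device in the theory of unconditional bases [13, Section 1.c].

**Lemma 2.1** *We have $\sup_{\mathbb S}\|P_{\mathbb S}\|=\sup_{M\in\mathcal M}\|M\|=K$. The norm $N\colon x\mapsto\sup_{M\in\mathcal M}\|Mx\|$ satisfies*

$$(\forall x\in\mathcal H)(\forall M\in\mathcal M)\quad\|x\|\le N(x)\le K\|x\|\quad\text{and}\quad N(Mx)\le N(x).\tag{2.1}$$

*Proof.* The squared distance from a unit vector $v\in\mathcal H_{\mathbb S}$ to $\mathcal H_{\mathbb N\smallsetminus\mathbb S}$ is $1-\|\operatorname{proj}_{\mathcal H_{\mathbb N\smallsetminus\mathbb S}}v\|^2$. The infimum of this quantity over $v$ is $\|P_{\mathbb S}\|^{-2}$, and its infimum over $v$ and $\mathbb S$ is $1-c^2$. Since the operators $P_{\mathbb S}$ are uniformly bounded, $c<1$ and $\sup_{\mathbb S}\|P_{\mathbb S}\|=K$. If $M\in\mathcal M$ has symbol $(t_k)$ and $x$ has finite support, then $Mx=\int_0^1P_{\{k\mid t_k>s\}}x\,ds$. Hence $\|M\|\le K$. Finally, (2.1) holds because $\mathcal M$ is a semigroup containing $\operatorname{Id}$. □

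For $\gamma>0$, define

$$D_\gamma\colon x\mapsto\sum_{k\in\mathbb N}\big(\operatorname{prox}_{\gamma\phi_k}[x]_k\big)e_k\quad\text{and}\quad G_\gamma=D_\gamma\circ(\operatorname{Id}-\gamma\nabla\Phi).\tag{2.2}$$

Since $\operatorname{prox}_{\gamma\phi_k}=(\operatorname{Id}+\gamma\partial\phi_k)^{-1}$, the fixed points of $G_\gamma$ are the solutions to Problem 1.2.

**Lemma 2.2** *Let $x$ and $y$ be in $\mathcal H$ and let $\gamma>0$. There exist $M\in\mathcal M$ and $u\in\mathcal H$ such that*

$$G_\gamma x-G_\gamma y=M\big((1-\gamma m)(x-y)+\gamma u\big)\quad\text{and}\quad\|u\|\le r\|x-y\|.\tag{2.3}$$

*Moreover, $D_\gamma$ is $K$-Lipschitz.*

*Proof.* Each $\operatorname{prox}_{\gamma\phi_k}$ vanishes at $0$ and is nondecreasing and nonexpansive [5, Proposition 2.4]. Hence $D_\gamma$ is well defined and $D_\gamma x'-D_\gamma y'=M(x'-y')$ with $M\in\mathcal M$. The symbol of $M$ consists of the difference quotients of these functions, with the convention $0/0=0$. In particular, $D_\gamma$ is $K$-Lipschitz. If $r>0$, then $\nabla\Phi-\mu\operatorname{Id}$ is $1/(2r)$-cocoercive [1, Theorem 18.15], which means that $R=m\operatorname{Id}-\nabla\Phi$ is $r$-Lipschitz. If $r=0$, then $R$ is constant. Take $u=Rx-Ry$. □

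The next lemma will replace firm nonexpansiveness in the critical case $\mu_K=0$.

**Lemma 2.3** *Let $(M_n)$ and $(M_n')$ be sequences in $\mathcal M$, let $(u_n)$ be a sequence in $\mathcal H$, and let $\zeta\in[0,+\infty[$. Suppose that $\limsup K\|u_n\|\le\zeta$, that $\|M_nu_n\|\to\zeta$, and that $\|M_n'M_nu_n\|\to\zeta$. Then $M_n'M_nu_n-M_nu_n\to0$.*

*Proof.* Let $(A_n)$ be either $(M_n)$ or $(M_n'M_n)$. Then $\delta_n=K^2\|u_n\|^2-\|A_nu_n\|^2\to0$. Both $A_n^2$ and $2A_n-A_n^2$ lie in $\mathcal M$, and their average is $A_n$. The parallelogram identity therefore gives

$$\|A_n^2u_n-A_nu_n\|^2\le\delta_n.\tag{2.4}$$

Expanding the square and using $\|A_n^*\|\le K$, we also obtain

$$\|A_n^*A_nu_n-K^2u_n\|^2\le K^2\delta_n.\tag{2.5}$$

Set $s_n=M_nu_n$ and $s_n'=M_n'M_nu_n$. By (2.4) and commutativity, $A_ns_n'-s_n'\to0$ for both choices of $(A_n)$. Hence (2.5) yields

$$K^2\langle u_n\mid s_n'\rangle=\langle A_nu_n\mid A_ns_n'\rangle+o(1)=\langle A_nu_n\mid s_n'\rangle+o(1).$$

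Comparing the two choices, we get $\langle s_n\mid s_n'\rangle-\|s_n'\|^2\to0$. Since $\|s_n\|$ and $\|s_n'\|$ have the same limit, $s_n-s_n'\to0$. □

We shall also need a version of $c$ that counts multiplicities. For $d\ge1$, set

$$c_d=\sup_{V,W}\ \min_{v\in V,\ \|v\|=1}\|\operatorname{proj}_Wv\|,\tag{2.6}$$

where $V\subset\mathcal H_{\mathbb S}$ and $W\subset\mathcal H_{\mathbb S'}$ range over the $d$-dimensional subspaces with $\mathbb S$ and $\mathbb S'$ finite and disjoint. Then $c_d\le c_1=c$.

**Definition 2.4** The basis is *shift-invariant* if there are a linear isometry $S$ of $\mathcal H$ and a map $\pi\colon\mathbb N\to\mathbb N$ without periodic points such that $Se_k=e_{\pi(k)}$ for every $k$.

Biorthogonal wavelet bases of $L^2(\mathbb R^n)$ are shift-invariant, with $S$ a translation or a dilation. So are bases of $\ell^2(\mathbb Z^n)$ generated by finitely many levels of a filter bank.

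**Lemma 2.5** *If the basis is shift-invariant, then $c_d=c$ for every $d\ge1$.*

*Proof.* Take unit vectors $v$ and $w$ with finite disjoint supports. The map $\pi$ is injective and has no periodic point, so $\pi^n(k)\to+\infty$ for every $k$. Thus $S^nv\rightharpoonup0$ and $S^nw\rightharpoonup0$, and their supports eventually leave every finite set. Choose $n_1,\dots,n_d$ successively so that the $2d$ vectors $v_i=S^{n_i}v$ and $w_i=S^{n_i}w$ have disjoint supports, and so that the scalar products between vectors with different subscripts are arbitrarily small. As these products tend to $0$, the minimum in (2.6) for $V=\operatorname{span}\{v_i\}$ and $W=\operatorname{span}\{w_i\}$ tends to $|\langle v\mid w\rangle|$. □

## 3 Iterative proximal thresholding up to the critical conditioning

The following is [5, Algorithm 4.3], read in a Riesz basis.

**Algorithm 3.1** Starting from $x_0\in\mathcal H$, iterate

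$$x_{n+1}=x_n+\lambda_n\Big(D_{\gamma_n}\big(x_n-\gamma_n(\nabla\Phi(x_n)+b_n)\big)+a_n-x_n\Big),\tag{3.1}$$

where:

(i) $0<\inf\gamma_n\le\sup\gamma_n<2/L_K$;

(ii) $0<\inf\lambda_n\le\sup\lambda_n\le1$;

(iii) $\sum_n(\|a_n\|+\|b_n\|)<+\infty$.

**Theorem 3.2** *Let $(x_n)_{n\in\mathbb N}$ be generated by Algorithm 3.1.*

(i) *If $\mu_K>0$, then Problem 1.2 has a unique solution $x$, and $x_n\to x$. In the absence of errors,*

$$\|x_n-x\|\le K\|x_0-x\|\prod_{i<n}\big(1-\lambda_i+\lambda_i\max\{1-\gamma_i\mu_K,\ \gamma_iL_K-1\}\big).\tag{3.2}$$

(ii) *If $\mu_K=0$ and Problem 1.2 has a solution, then $(x_n)_{n\in\mathbb N}$ converges strongly to a solution.*

*Proof.* Since $D_{\gamma_n}$ is $K$-Lipschitz, (3.1) can be written as

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nG_{\gamma_n}x_n+\varepsilon_n,\quad\text{where}\quad\sum_n\|\varepsilon_n\|<+\infty.\tag{3.3}$$

(i): By (2.1) and (2.3), $G_\gamma$ is Lipschitz for the norm $N$, with constant

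$$|1-\gamma m|+\gamma Kr=\max\{1-\gamma\mu_K,\ \gamma L_K-1\}.$$

This constant stays bounded away from $1$ along $(\gamma_n)$. The claims follow from the contraction principle, (3.3), and (2.1).

(ii): Divide $\Phi$ and every $\phi_k$ by $m$, and multiply $\gamma_n$ by $m$. We may thus assume that $m=1$, $r=1/K$, and $L_K=2$. There is then $\delta>0$ such that $\gamma_n\in[\delta,1-\delta]$ and $\lambda_n\ge\delta$ for every $n$. Let $x$ be any solution and set $y_n=x_n-x$. Lemma 2.2 provides $M_n\in\mathcal M$ and $u_n\in\mathcal H$ such that

$$y_{n+1}=(1-\lambda_n)y_n+\lambda_n(1-\gamma_n)M_ny_n+\lambda_n\gamma_nM_nu_n+\varepsilon_n\quad\text{and}\quad K\|u_n\|\le\|y_n\|.\tag{3.4}$$

Consequently,

$$N(y_{n+1})\le N(y_n)-\delta^2\big(N(y_n)-\|y_n\|\big)+K\|\varepsilon_n\|.$$

It follows that $N(y_n)$ and $\|y_n\|$ converge to a common limit $\zeta$.

The vectors $y_n$, $M_ny_n$, and $M_nu_n$ have norm at most $N(y_n)$, and the norm of their convex combination $y_{n+1}-\varepsilon_n$ tends to $\zeta$. For any convex combination $\bar p=\sum\alpha_ip_i$ we have $\sum\alpha_i\|p_i-\bar p\|^2=\sum\alpha_i\|p_i\|^2-\|\bar p\|^2$. The last two weights in (3.4) are at least $\delta^2$, and therefore

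$$M_ny_n-y_{n+1}\to0\quad\text{and}\quad M_nu_n-y_{n+1}\to0.\tag{3.5}$$

In turn, $M_{n+1}M_nu_n-y_{n+2}\to0$. Lemma 2.3 with $M_n'=M_{n+1}$ now gives $y_{n+2}-y_{n+1}\to0$. Hence $p_n=G_{\gamma_n}x_n$ satisfies $p_n-x_n\to0$.

The subdifferential inclusions that define $p_n$ can be rewritten as $p_n=D_1\big(p_n+(x_n-p_n)/\gamma_n-\nabla\Phi(x_n)\big)$. Thus $\|p_n-G_1x_n\|\le K\|x_n-p_n\|/\delta$, and so $x_n-G_1x_n\to0$. By (2.3), $G_1$ is nonexpansive for the Hilbert norm. By the demiclosedness principle [1, Corollary 4.28], every weak sequential cluster point of $(x_n)$ is a solution. Since $\|x_n-x\|$ converges for every solution $x$, Opial's lemma [1, Lemma 2.47] shows that $(x_n)$ converges weakly to a solution. From now on $x$ denotes this solution, so that $y_n\rightharpoonup0$.

It remains to prove that $\zeta=0$. As in [5, 7], we discard finitely many coordinates. The $k$th entry $t_{n,k}$ of the symbol of $M_n$ is the difference quotient of $\operatorname{prox}_{\gamma_n\phi_k}$ between the points

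$$\xi_{n,k}=[x_n-\gamma_n\nabla\Phi(x_n)]_k\quad\text{and}\quad\eta_{n,k}=[x-\gamma_n\nabla\Phi(x)]_k.$$

All these points lie in some interval $[-\rho,\rho]$. Moreover, there is $k_0$ such that $|\eta_{n,k}|\le\delta\omega/2$ for all $n$ and all $k\ge k_0$. Fix $k\ge k_0$.

If $k\in\mathbb K$, then $\operatorname{prox}_{\gamma_n\phi_k}$ vanishes on $[-\delta\omega,\delta\omega]$, and hence

$$|\operatorname{prox}_{\gamma_n\phi_k}\xi_{n,k}-\operatorname{prox}_{\gamma_n\phi_k}\eta_{n,k}|\le(|\xi_{n,k}|-\delta\omega)_+\le(|\xi_{n,k}-\eta_{n,k}|-\delta\omega/2)_+.$$

Thus $t_{n,k}\le(1-\delta\omega/(4\rho))_+$. If $k\in\mathbb L$, both proximal points lie in $[-\rho,\rho]$, where $\partial\phi_k$ is $\theta$-strongly monotone. Thus $t_{n,k}\le1/(1+\delta\theta)$.

We have found $\tau\in\,]0,1[$ such that $\tau^{-1}PM_n\in\mathcal M$ for every $n$, where $P=P_{\{k\mid k\ge k_0\}}$. Since $\operatorname{Id}-P$ has finite rank, $y_n-Py_n\to0$. Using (3.4) and (3.5), we conclude that

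$$\zeta=\lim\|Py_{n+1}\|=\lim\|PM_nu_n\|\le\tau\zeta.$$

Hence $\zeta=0$. □

**Remark 3.3** When $K=1$ and $\mu=0$, we have $\mu_K=0$ and $L_K=L$. Thus [5, Theorem 4.5] is an instance of the critical case (ii), with existence supplied by [5, Proposition 4.1]. Multiplying Lipschitz constants as in [14] gives convergence when $K\max\{1-\gamma\mu,\gamma L-1\}<1$. This covers (i) for $\gamma$ near $1/m$. It covers neither small steps when $K>1$, nor (ii).

Both restrictions in Theorem 3.2 are needed, whatever the basis.

**Proposition 3.4** *Fix $\mu$ and $L$. In each of the following cases there is a least-squares function $\Phi$, satisfying Problem 1.2(i), with the stated property.*

(i) *If $2/L_K<\gamma\le2/m$, then (1.1) with $\gamma_n\equiv\gamma$, $\lambda_n\equiv1$, and $x_0=0$ has period two.*

(ii) *If $\mu_K<0$, there is a finite set $\mathbb S$ for which the following holds. Take $\phi_k=\omega_k|\cdot|$ for $k\in\mathbb S$, and take $\phi_k$ to be the indicator function of $\{0\}$ otherwise. Then $0$ solves Problem 1.2 and, from a suitable $x_0$, the error-free iteration (3.1) satisfies $\|x_n\|\to+\infty$ whenever $\gamma_n>0$, $\lambda_n\in\,]0,1]$, and $\sum\gamma_n\lambda_n=+\infty$.*

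*Proof.* Let $\sigma\in[0,K[$. By Lemma 2.1, there are finitely supported vectors $u$ and $v$ such that $\|u\|<1=\|v\|$ and $P_{\mathbb S}u=\sigma v$, where $\mathbb S=\operatorname{supp}v$. A suitable multiple $X$ of a reflection is self-adjoint and satisfies $Xv=u$ and $\|X\|<1$. The operators $B_\pm=m\operatorname{Id}\pm rX$ are invertible, have spectrum in $[\mu,L]$, and satisfy $P_{\mathbb S}B_\pm v=(m\pm\sigma r)v$. For every $b\in\mathcal H$, the map $x\mapsto B_\pm x-b$ is the gradient of the least-squares function with $T=B_\pm^{1/2}$ and $z=T^{-1}b$. Set $p=\sum_{k\in\mathbb S}\omega_k\operatorname{sign}([v]_k)e_k$.

(i): Choose $\sigma$ so that $\gamma(m+\sigma r)=2$. Take $B_+$ and $b=p+\varepsilon B_+v$, where $\varepsilon>0$ satisfies $\varepsilon|[B_+v]_k|\le\omega_k$ for every $k$. Then $G_\gamma(tv)=(2\varepsilon-t)v$ for $t\in[0,2\varepsilon]$.

(ii): Choose $\sigma$ so that $\nu=\sigma r-m>0$. Take $B_-$ and $b=p$. Then $G_\gamma(tv)=(1+\gamma\nu)tv$ for $t\ge0$ and $\gamma>0$. From $x_0=v$ we obtain $x_n=\prod_{i<n}(1+\lambda_i\gamma_i\nu)\,v$. □

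## 4 Emulation of vector fields

The example in Proposition 3.4(ii) thresholds most coefficients on the whole real line, as [5] allows. From now on we use only the soft thresholders of (1.1), with the prescribed levels $\omega_k$.

Let $Q=[0,1]^d$ and let $|\cdot|$ be the Euclidean norm. A continuous field $F\colon Q\to\mathbb R^d$ is *inward* if, for every $i$, $F_i(y)>0$ when $y_i=0$ and $F_i(y)<0$ when $y_i=1$. We write $R_{\gamma,\lambda}$ for the map that performs one step of (1.1) with parameters $\gamma$ and $\lambda$.

**Definition 4.1** The pair $(T,z)$ *$\varepsilon$-emulates* $F$ if there exist $h\in\,]0,\varepsilon\|T\|^2/2]$, a bounded set $U\subset\mathcal H$, and a bounded linear operator $\Pi\colon\mathcal H\to\mathbb R^d$ such that:

(i) $0\in U$ and $]0,1[^d\subset\Pi(\operatorname{int}U)\subset\Pi(U)\subset Q$;

(ii) for all $x\in U$, $\gamma\in\,]0,2/\|T\|^2]$, and $\lambda\in\,]0,1]$,

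$$R_{\gamma,\lambda}x\in U\quad\text{and}\quad\Big|\frac{\Pi R_{\gamma,\lambda}x-\Pi x}{\lambda\gamma h}-F(\Pi x)\Big|\le\varepsilon.\tag{4.1}$$

In other words, for any parameters, $(\Pi x_n)$ is an Euler scheme for $\dot y=F(y)$ whose time steps and velocity errors are at most $\varepsilon$. Note that a pair which $\varepsilon$-emulates $G$ also $(\varepsilon+\max|F-G|)$-emulates $F$.

Approximating vector fields by recurrent networks goes back to [9], and realizing them on slow manifolds is the method of [16]. In those works the coupling matrix is unconstrained. Here it must come from a positive self-adjoint operator with bounded condition number, and the activation is prescribed.

Our construction splits the coefficients into three groups. Those in a finite set $\mathbb S$ keep their signs and carry the slow variable $y$. Finitely many others sit at the edge of their thresholding interval and act as fast rectifiers. The remaining ones cannot grow. Non-orthogonality allows a single coupling vector to read $y$ in one direction and to push it in another.

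**Proposition 4.2** *Let $\varepsilon>0$, let $\bar\gamma\in[1,2[$, and let*

$$G\colon y\mapsto f_0-Ay+\sum_{j=1}^J(l_j\cdot y-\theta_j)_+f_j\tag{4.2}$$

*be inward, where $A\in\mathbb R^{d\times d}$, the $f_j$ and $l_j$ lie in $\mathbb R^d$, and $\theta_j\ge0$. There exists $h_0\in\,]0,1]$, depending only on these data and not on the basis, with the following property.*

*Let $h\in\,]0,h_0]$, let $\mathbb S$ and $\mathbb S'$ be finite and disjoint, and let $v_1,\dots,v_d\in\mathcal H_{\mathbb S}$ be linearly independent. Set $\Lambda\colon y\mapsto\sum_iy_iv_i$ and $V=\Lambda(\mathbb R^d)$. Let $W$ be a subspace of $\mathcal H_{\mathbb S'}$, let $C$ be a self-adjoint operator on $E=V+W$, and let $a_1,\dots,a_J\in E$. Suppose that:*

(a) *there are signs $(\sigma_k)_{k\in\mathbb S}$ such that $\sigma_k[v_i]_k\ge0$ for all $i$ and all $k\in\mathbb S$, and $\nu=\min_{k\in\mathbb S}\sum_i\sigma_k[v_i]_k>0$;*

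(b) *$P_{\mathbb S}C\Lambda=h\Lambda A$ and, for every $j$, $\Lambda^*a_j=\sqrt h\,l_j$ and $P_{\mathbb S}a_j=\sqrt h\,\Lambda f_j$;*

(c) *$\|C\|>2/\bar\gamma$, and the self-adjoint operator $\widehat C$ on $E\times\mathbb R^J$ with quadratic form*

$$(u,\xi)\mapsto\langle Cu\mid u\rangle+|\xi|^2-2\sum_j\xi_j\langle a_j\mid u\rangle\tag{4.3}$$

*has its spectrum in $]\mu,L[$, where $0<\mu<1<L$.*

*Then some solvable pair $(T,z)$ with $\operatorname{cond}T<\sqrt{L/\mu}$ $\varepsilon$-emulates $G$.*

*Proof.* *Step 1: constants.* Since $G$ is inward, there is $\beta\in\,]0,1/4]$ such that, on $Q$,

$$y_i\le2\beta\ \Rightarrow\ G_i(y)\ge\beta\qquad\text{and}\qquad y_i\ge1-2\beta\ \Rightarrow\ G_i(y)\le-\beta.\tag{4.4}$$

We may assume that $\varepsilon\le\beta$. Set

$$\Gamma=1+\max_Q|G|,\qquad\alpha=\frac{2-\bar\gamma}{\bar\gamma},\qquad\tau=\frac\varepsilon{1+\sum_{j\ge1}|f_j|},\qquad\delta=\frac{\alpha\tau}2.$$

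Then $|1-\gamma|\le1-\alpha\gamma$ for $\gamma\in\,]0,\bar\gamma]$. Choose $h_0>0$ such that

$$2h_0\Gamma\le\varepsilon\quad\text{and}\quad h_0\Gamma\max_j|l_j|\le\delta.\tag{4.5}$$

Now let $h$ and the other objects be as in the statement.

*Step 2: the operator.* Take distinct indices $k_1,\dots,k_J$ outside $\mathbb S\cup\mathbb S'$, set $g_j=e_{k_j}$, and define the self-adjoint operator

$$B=\operatorname{Id}+(C-\operatorname{Id})\operatorname{proj}_E-\sum_j\big(\langle\cdot\mid g_j\rangle a_j+\langle\cdot\mid a_j\rangle g_j\big).\tag{4.6}$$

Let $\iota$ be the largest of the numbers $\|\operatorname{proj}_Eg_j\|$ and $|\langle g_i\mid g_j\rangle|$, $i\ne j$. Since $e_k\rightharpoonup0$, a successive choice of the indices makes $\iota$ arbitrarily small. As $\iota\to0$, the Gram–Schmidt process gives orthonormal vectors in $E^\perp$ at distance $o(1)$ from the $g_j$. Substituting them for the $g_j$ in (4.6) yields an operator unitarily equivalent to $\widehat C\oplus\operatorname{Id}$. Hence, for $\iota$ small, $B$ has its spectrum in $]\mu,L[$ and $\|B\|>2/\bar\gamma$. Then $T=B^{1/2}$ satisfies $\operatorname{cond}T<\sqrt{L/\mu}$, $2/\|T\|^2<\bar\gamma$, and $h\le\varepsilon\|T\|^2/2$.

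Let $Z$ be the sum of a complement of $V$ in $\mathcal H_{\mathbb S}$ and of $\mathcal H_{\mathbb N\smallsetminus(\mathbb S\cup\{k_1,\dots,k_J\})}$. Then $W\subset Z$, and

$$X(y,\xi,s)=\Lambda y+\sqrt h\sum_j\xi_jg_j+s$$

defines an isomorphism from $\mathbb R^d\times\mathbb R^J\times Z$ onto $\mathcal H$. Write $X=X(y,\xi,s)$ and $X'=X-\Lambda y$. From (4.6) and (b),

$$BX=s+\Big(C\Lambda y-\sqrt h\sum_j\xi_ja_j+u_0\Big)+\sum_j\Big(\sqrt h\,(\xi_j-l_j\cdot y)-\langle X'\mid a_j\rangle\Big)g_j,$$

where

$$u_0=(C-\operatorname{Id})\operatorname{proj}_EX'-\sum_j\big(\langle X\mid g_j\rangle-\sqrt h\,\xi_j\big)a_j\in E.$$

Define $\eta_0\in\mathbb R^d$ by $P_{\mathbb S}u_0=-h\Lambda\eta_0$, and set $\eta_j=\langle X'\mid a_j\rangle/\sqrt h$ for $j\ge1$. Splitting the first parenthesis along $V$ and $W$ and using (b) again, we obtain

$$BX=s+w+h\Lambda\Big(Ay-\sum_j\xi_jf_j-\eta_0\Big)+\sqrt h\sum_j(\xi_j-l_j\cdot y-\eta_j)g_j,\tag{4.7}$$

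where $w\in W$ depends linearly and continuously on $(y,\xi,s)$.

For $s_0\in\,]0,\nu\beta]$, let $\mathcal U$ be the set of triples $(y,\xi,s)$ such that, for all $i$ and $j$,

$$\|s\|_2\le s_0,\qquad\|s\|_2/\nu\le y_i\le1,\qquad\xi_j\ge0,\qquad|\xi_j-(l_j\cdot y-\theta_j)_+|\le\tau.\tag{4.8}$$

On $\mathcal U$, the quantities $\operatorname{proj}_EX'$ and $\langle X\mid g_j\rangle-\sqrt h\,\xi_j$ are $O(\iota+s_0)$, with constants independent of the indices $k_j$. Since $h$ is fixed, we can now fix these indices and $s_0$ so that

$$|\eta_j|\le\delta\quad\text{on }\mathcal U\qquad(0\le j\le J).\tag{4.9}$$

*Step 3: the data.* As $\mathcal U$ is bounded, there is $\rho>0$ such that, on $\mathcal U$, for all $k$ and $j$,

$$\rho\,|[w]_k|\le\omega_k\quad\text{and}\quad\rho\sqrt h\,|l_j\cdot y-\theta_j-\xi_j+\eta_j|\le2\omega_{k_j}.\tag{4.10}$$

Set

$$p=\sum_{k\in\mathbb S}\sigma_k\omega_ke_k+\sum_j\omega_{k_j}g_j,\qquad b=p+\rho\Big(h\Lambda f_0-\sqrt h\sum_j\theta_jg_j\Big),\qquad z=T^{-1}b.$$

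Let $U=\rho X(\mathcal U)$ and $\Pi\colon\rho X(y,\xi,s)\mapsto y$. Since $\theta_j\ge0$, we have $0\in U$. For $y\in\,]0,1[^d$, the triple with $s=0$ and $\xi_j=(l_j\cdot y-\theta_j)_++\tau/2$ is interior to $\mathcal U$. This proves Definition 4.1(i).

*Step 4: one thresholding step.* Let $x=\rho X(y,\xi,s)\in U$ and $\gamma\in\,]0,\bar\gamma]$. By (4.7),

$$x+\gamma(b-Bx)=\gamma p+\rho X\big(\tilde y,\ \tilde\xi,\ (1-\gamma)s-\gamma w\big),\tag{4.11}$$

where

$$\tilde y=y+\gamma hu,\qquad u=f_0-Ay+\sum_j\xi_jf_j+\eta_0,\qquad\tilde\xi_j=(1-\gamma)\xi_j+\gamma(l_j\cdot y-\theta_j+\eta_j).$$

By (4.8) and (4.9),

$$|u-G(y)|\le\tau\sum_{j\ge1}|f_j|+\delta\le\varepsilon\le\beta.\tag{4.12}$$

Hence $|u|\le\Gamma$ and $|\tilde y-y|\le\beta$. If $y_i\le2\beta$, then (4.4) gives $\tilde y_i\ge y_i$. Otherwise $\tilde y_i\ge\beta\ge s_0/\nu$. Arguing in the same way near $y_i=1$, we find

$$\|s\|_2/\nu\le\tilde y_i\le1.\tag{4.13}$$

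We now apply $\operatorname{soft}_{\gamma\omega_k}$ to the $k$th coefficient of (4.11).

- Let $k\in\mathbb S$. By (a) and (4.13), $\sigma_k[\Lambda\tilde y]_k\ge\|s\|_2\ge|(1-\gamma)[s]_k|$. Thresholding therefore removes exactly $\gamma\sigma_k\omega_k$ and leaves $\rho[\Lambda\tilde y+(1-\gamma)s]_k$.
- Let $k=k_j$. The coefficient is $\gamma\omega_k+\rho\sqrt h\,\tilde\xi_j$. By (4.10) and $\xi_j\ge0$, it is at least $-\gamma\omega_k$. The output is $\rho\sqrt h\,(\tilde\xi_j)_+$.
- For every other $k$, (4.10) bounds the modulus of the coefficient by $\rho|[s]_k|+\gamma\omega_k$. The output has modulus at most $\rho|[s]_k|$.

Thus $R_{\gamma,1}x=\rho X(\tilde y,\tilde\xi_+,\tilde s)$ for some $\tilde s\in Z$ with $\|\tilde s\|_2\le\|s\|_2$.

*Step 5: invariance.* For $\lambda\in\,]0,1]$, we have $R_{\gamma,\lambda}x=\rho X(y',\xi',s')$, where

$$(y',\xi',s')=(1-\lambda)(y,\xi,s)+\lambda(\tilde y,\tilde\xi_+,\tilde s).$$

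The first three conditions in (4.8) hold for this triple, by (4.13) and $\|s'\|_2\le\|s\|_2$. For the fourth, put $t=l_j\cdot y-\theta_j$ and $t'=l_j\cdot y'-\theta_j$. Since $t_+=((1-\gamma)t_++\gamma t)_+$, we have

$$|(\tilde\xi_j)_+-t_+|\le|1-\gamma|\,\tau+\gamma\delta\le\tau-\gamma\delta.$$

Hence $|\xi_j'-t_+|\le\tau-\lambda\gamma\delta$. On the other hand, (4.5) gives $|t'-t|\le\lambda\gamma h\Gamma|l_j|\le\lambda\gamma\delta$. So $|\xi_j'-t_+'|\le\tau$, and $R_{\gamma,\lambda}x\in U$. Since $y'=y+\lambda\gamma hu$, the estimate in (4.1) follows from (4.12).

*Step 6: solvability.* Let $\mathbb I=\mathbb S\cup\mathbb S'\cup\{k_1,\dots,k_J\}$ and $\gamma=1/\|B\|$. The continuous map $R_{\gamma,1}$ leaves the finite-dimensional space $\mathcal H_{\mathbb I}$ invariant. On that space it differs from the strict contraction $\operatorname{Id}-\gamma B$ by a bounded map. It therefore maps a large ball into itself, and Brouwer's theorem provides a fixed point. □

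We can now state the main result.

**Theorem 4.3** *Let $d\ge1$ and $\kappa>1$ satisfy $c_d(\kappa+1/\kappa)>2$. For every inward field $F$ on $[0,1]^d$ and every $\varepsilon>0$, there is a solvable pair $(T,z)$ with $\operatorname{cond}T<\kappa$ that $\varepsilon$-emulates $F$. If the basis is shift-invariant and $c(\kappa+1/\kappa)>2$, this holds for every $d$.*

*Proof.* Networks with one hidden layer of rectifiers are dense in the continuous functions on $Q$ [12, Theorem 1]. Hence there is an inward field $G$ of the form (4.2), with $A=0$, such that $\max|F-G|\le\varepsilon/2$. The requirement $\theta_j\ge0$ costs nothing, because $t_+=(-t)_++t$ and $y_i=(y_i)_+$ on $Q$.

Set $q=(\kappa^2-1)/(\kappa^2+1)$, so that $\sqrt{1-q^2}=2/(\kappa+1/\kappa)<c_d$. By (2.6) and the singular value decomposition, there are subspaces $V\subset\mathcal H_{\mathbb S}$ and $W\subset\mathcal H_{\mathbb S'}$, with orthonormal bases $(\hat v_i)_{1\le i\le d}$ and $(\hat w_i)_{1\le i\le d}$, such that

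$$\langle\hat v_i\mid\hat w_j\rangle=0\quad(i\ne j)\qquad\text{and}\qquad\sqrt{1-q^2}<s_i=\langle\hat v_i\mid\hat w_i\rangle<1.\tag{4.14}$$

Shrink $\mathbb S$ to the union of the supports of the vectors in $V$. Since $V$ is not a finite union of proper subspaces, some $v\in V$ has support exactly $\mathbb S$. Any basis $v_1,\dots,v_d$ of $V$ chosen close enough to $v$ satisfies (a).

The space $E=V+W$ is the orthogonal sum of the planes $E_i=\operatorname{span}\{\hat v_i,\hat w_i\}$. The vector $\hat v_i-s_i\hat w_i$ has norm $q_i=\sqrt{1-s_i^2}\in\,]0,q[$. Let $X_i$ be the reflection of $E_i$ that sends $\hat v_i$ to $(\hat v_i-s_i\hat w_i)/q_i$, and define $C=\operatorname{Id}-q_iX_i$ on $E_i$. Then $C$ is self-adjoint with eigenvalues $1\pm q_i$, and $C\hat v_i=s_i\hat w_i$. In particular, $P_{\mathbb S}C\Lambda=0$ and $1<\|C\|<2$. Fix $\bar\gamma\in\,]2/\|C\|,2[$.

By (4.14), $\Lambda^*$ maps $W$ onto $\mathbb R^d$. We may thus choose $w_j\in W$ with $\Lambda^*(\Lambda f_j+w_j)=l_j$. Then $a_j=\sqrt h\,(\Lambda f_j+w_j)$ satisfies (b). As $h\to0$, $\widehat C$ tends to $C\oplus\operatorname{Id}$. Hence, for small $h$, (c) holds with $\mu=1-q$ and $L=1+q$, and $\sqrt{L/\mu}=\kappa$. Proposition 4.2, applied with accuracy $\varepsilon/2$, gives the required pair. The last assertion follows from Lemma 2.5. □

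## 5 Applications to soft thresholding in non-orthogonal bases

### 5.1 A planar oscillator

On $[0,1]^2$, consider the field

$$F(y)=\Big(13-38y_1-8y_2+40\big(y_1-\tfrac14\big)_+-40\big(y_1-\tfrac34\big)_+,\ \ \tfrac14+\tfrac12y_1-y_2\Big).\tag{5.1}$$

It is inward: on each side of the square, its inward normal component is at least $1/4$.

**Lemma 5.1** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $(T,z)$ $\varepsilon_0$-emulates (5.1), then there is a set $U_0\ni0$ with nonempty interior such that, for every $x_0\in U_0$ and all admissible parameters, the sequence (1.1) is bounded and does not converge weakly.*

*Proof.* Along the line $F_2=0$, the function $F_1$ is strictly decreasing in $y_1$. Hence $(1/2,1/2)$ is the only zero of $F$. Put $\zeta=y-(1/2,1/2)$ and

$$H(y)=\zeta_1^2-6\zeta_1\zeta_2+16\zeta_2^2.$$

This quadratic form is positive definite, and $H\ge7\zeta_1^2/16$. If $H(y)\le1/40$, then $|\zeta_1|<1/4$. In that case $F(y)=(2\zeta_1-8\zeta_2,\ \zeta_1/2-\zeta_2)$, and a direct computation gives

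$$\nabla H(y)\cdot F(y)=H(y).\tag{5.2}$$

Let $Y=\{y\in Q\mid H(y)\ge1/80\}$, a compact set which contains $0$. Choose $\varepsilon_0\in\,]0,1]$ such that

$$\varepsilon_0<\min_Y|F|\quad\text{and}\quad\varepsilon_0\big(1+\max_Q|F|\big)\max_Q|\nabla H|\le1/80.\tag{5.3}$$

Set $U_0=U\cap\Pi^{-1}(Y)$. By Definition 4.1(i), it contains $0$ and has nonempty interior.

Take $x_0\in U_0$. The orbit stays in the bounded set $U$, and $y_n=\Pi x_n$ satisfies

$$y_{n+1}=y_n+t_nu_n,\qquad0<t_n\le\varepsilon_0,\qquad\sum_nt_n=+\infty,\qquad|u_n-F(y_n)|\le\varepsilon_0.$$

By convexity, $H(y_{n+1})\ge H(y_n)+t_n\nabla H(y_n)\cdot u_n$. If $H(y_n)>1/40$, then (5.3) gives $H(y_{n+1})\ge1/80$. If $1/80\le H(y_n)\le1/40$, then (5.2) and (5.3) give $H(y_{n+1})\ge H(y_n)$. Thus $(y_n)$ stays in $Y$.

If $(x_n)$ converged weakly, $(y_n)$ would converge to some $y\in Y$. Since $|F(y)|>\varepsilon_0$, we would have $\liminf F(y)\cdot u_n>0$. This would force $F(y)\cdot y_n\to+\infty$, which is impossible. □

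### 5.2 Failure for all parameters

**Theorem 5.2** *There is an absolute constant $C_0$ with the following property. Let $\kappa>1$, and suppose that one of the following holds.*

(i) *The basis is shift-invariant and $c(\kappa+1/\kappa)>2$.*

(ii) *$c\kappa\ge C_0$.*

*Then there are a solvable pair $(T,z)$ with $\operatorname{cond}T<\kappa$ and a set $U_0\ni0$ with nonempty interior such that, for every $x_0\in U_0$ and all admissible parameters, the sequence (1.1) is bounded and does not converge weakly.*

*Proof.* By Lemma 5.1, it suffices to $\varepsilon_0$-emulate (5.1). In case (i), Theorem 4.3 does this.

In case (ii), the basis may contain only one non-orthogonal pair of vectors, so that $c_2=0$. We exploit the fact that only one component of $F$ is nonlinear. On $Q$,

$$F(y)=f_0-Ay+\sum_{j=1}^4(l_j^0\cdot y-\theta_j^0)_+\,(\chi_j,0),\qquad f_0=\big(13,\tfrac14\big),\qquad A=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix},$$

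where the triples $(l_j^0,\theta_j^0,\chi_j)$ are

$$\big((1,0),0,-37\big),\quad\big((0,1),0,-\tfrac{17}2\big),\quad\big((1,0),\tfrac14,40\big),\quad\big((1,0),\tfrac34,-40\big).$$

Fix $\vartheta>0$ with $4\vartheta^2\le\min\{\varepsilon_0/2,1/8\}$. Define $G$ by (4.2) with

$$l_j=\vartheta l_j^0,\qquad\theta_j=\vartheta\theta_j^0,\qquad f_j=l_j+(\chi_j/\vartheta,0).$$

Then $|G-F|\le4\vartheta^2$ on $Q$, so $G$ is inward. Let $h_0$ be given by Proposition 4.2 for $G$, the accuracy $\varepsilon_0/2$, and $\bar\gamma=1$. The numbers

$$h_1=\min\Big\{h_0,\ \frac{\vartheta^2}{16\sum_j\chi_j^2}\Big\}\quad\text{and}\quad C_0=\frac5{\sqrt{h_1}}$$

do not depend on the basis. Set $h=h_1c^2$.

Choose unit vectors $v_1$ and $w$ with finite disjoint supports and $s=\langle v_1\mid w\rangle>c/2$. In the span of three further basis vectors, choose a unit vector $v_2$ orthogonal to $v_1$ and $w$. Let $\mathbb S=\operatorname{supp}v_1\cup\operatorname{supp}v_2$ and $W=\mathbb Rw$. Condition (a) holds because $v_1$ and $v_2$ have disjoint supports. The vector $v_3=(w-sv_1)/\sqrt{1-s^2}$ completes $v_1,v_2$ to an orthonormal basis of $E$, and

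$$P_{\mathbb S}v_3=-tv_1,\quad\text{where}\quad t=s/\sqrt{1-s^2}>c/2.$$

Define $C$ by $C\Lambda=h\Lambda A$ and $Cv_3=3v_3$. It is self-adjoint and $\|C\|=3$. Set

$$a_j=\sqrt h\,(\Lambda l_j+\alpha_jv_3),\quad\text{where}\quad\alpha_j=-\frac{\chi_j}{\vartheta t}.$$

Then (b) holds. Moreover, $\sum_j|l_j|^2\le1/8$ and $h\sum_j\alpha_j^2\le1/4$.

At the point $(\Lambda y+\eta v_3,\xi)$, the form (4.3) equals

$$h\,y\cdot Ay+3\eta^2+|\xi|^2-2\sqrt h\sum_j\xi_j(l_j\cdot y+\alpha_j\eta).$$

The last term has modulus at most

$$2\sqrt{h/8}\,|\xi|\,|y|+|\xi|\,|\eta|\le\tfrac h4|y|^2+\eta^2+\tfrac34|\xi|^2.$$

The eigenvalues of $A$ are $1/2$ and $3/2$, and $h\le1$. Hence the spectrum of $\widehat C$ lies in $[h/4,4]$, and (c) holds with $\mu=h/5$ and $L=5$. Proposition 4.2 yields a solvable pair that $(\varepsilon_0/2)$-emulates $G$, and therefore $\varepsilon_0$-emulates $F$. It satisfies $\operatorname{cond}T<5/\sqrt h=C_0/c\le\kappa$. □

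Since the conclusion holds for every admissible sequence, it also covers parameters selected adaptively within (1.3).

**Corollary 5.3** *Suppose that the basis is shift-invariant and let $\kappa\ge1$. The following are equivalent.*

(i) *$c(\kappa+1/\kappa)\le2$.*

(ii) *For every solvable pair with $\operatorname{cond}T\le\kappa$ and every $x_0$, (1.1) converges strongly with $\gamma_n\equiv1/\|T\|^2$ and $\lambda_n\equiv1$.*

(iii) *For every solvable pair with $\operatorname{cond}T\le\kappa$, some admissible parameters make (1.1) converge weakly from $x_0=0$.*

*Proof.* Assume (i), and take $\mu=\|T^{-1}\|^{-2}$ and $L=\|T\|^2$. Then $\mu_K\ge0$ by (1.6). If $\mu<L$, then $L_K=L+\mu-\mu_K<2L$. If $\mu=L$, then $L_K=L$. In both cases $1/L<2/L_K$, and Theorem 3.2 gives (ii). Clearly (ii) implies (iii). Finally, (iii) implies (i) by Theorem 5.2(i). □

**Corollary 5.4** *A Riesz basis of unit vectors is orthonormal if and only if, for every solvable pair $(T,z)$ with $T$ invertible, some admissible parameters make (1.1) converge weakly from $x_0=0$.*

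*Proof.* Use Proposition 1.1 if $c=0$, and Theorem 5.2(ii) if $c>0$. □

### 5.3 A wavelet example

The critical condition number $(1+\sqrt{1-c^2})/c$ can be small for bases in common use. Consider the normalized biorthogonal 5/3 spline wavelet basis of $L^2(\mathbb R)$ [4], whose coarsest-scale functions are the integer translates $(\varphi_i)_{i\in\mathbb Z}$ of the hat function. Here $\langle\varphi_i\mid\varphi_{i+1}\rangle=1/4$, and nonadjacent translates are orthogonal. The cosine between $\sum_{i=1}^n\varphi_{2i}$ and $\sum_{i=1}^n\varphi_{2i+1}$ is $(2n-1)/(4n)$, so $c\ge1/2$. Theorems 4.3 and 5.2 therefore apply for every $\kappa>2+\sqrt3\approx3.73$.

**Remark 5.5** These are worst-case results. The operators we construct are finite-rank perturbations of the identity adapted to the basis, and we make no claim about a given blur operator. For soft thresholding in a basis that is not shift-invariant, Theorems 3.2 and 5.2 place the critical condition number between $1/c$ and $C_0/c$, and we do not determine its exact value.
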